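# Bayesian Update with Importance Sampling: Which Power of the $\chi^2$-divergence Is Required?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling from the prior is accurate once the sample size is large compared with $\rho=1+d_{\chi^2}(\text{posterior}\,\|\,\text{prior})$, but in high dimension far fewer samples may suffice. We ask whether a fixed power of $\rho$ is still necessary. For a log-concave likelihood and a prior with condition number $\kappa$, we prove that $\rho^{1/(1+\kappa)-o(1)}$ samples are necessary for all data, and that this exponent is optimal. For linear observations with Gaussian noise and data drawn from the model, a universal power is necessary for every log-concave prior. In that setting both $\rho$ and the required sample size are given by a determinant that depends on the prior only through its covariance, up to a universal change of the noise level. No constant depends on the dimension.

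## 1 Introduction

Importance sampling carries out a Bayesian update by weighting prior samples with the likelihood. Let $\pi$ be a prior on $\mathbb R^d$, let $g>0$ be a likelihood, and set $\mathsf g=g/\pi(g)$. The posterior $\mu=\mathsf g\,\pi$ is approximated by

$$\mu^N(\varphi)=\frac{\sum_{n=1}^N g(u^{(n)})\varphi(u^{(n)})}{\sum_{n=1}^N g(u^{(n)})},\qquad u^{(n)}\overset{\text{i.i.d.}}{\sim}\pi .$$

For $\varepsilon\in(0,1)$, define the worst-case error and the *required sample size* by

$$\mathcal E_N=\sup_{|\varphi|_\infty\le1}\mathbb E\big[(\mu^N(\varphi)-\mu(\varphi))^2\big],\qquad N_\varepsilon=\min\{N:\mathcal E_N\le\varepsilon\}.$$

We use the second moment of the weights, the relative entropy and the Hellinger integral:

$$\rho=\pi(\mathsf g^2),\qquad D=d_{\rm KL}(\mu\|\pi)=\mu(\log\mathsf g),\qquad \mathcal H=\pi(\mathsf g^{1/2}).$$

Agapiou et al. [2] proved that $\mathcal E_N\le4\rho/N$. Sanz-Alonso and Wang [1, Theorem 2.3] showed that $\rho^{1-o(1)}$ samples are also necessary if $\mathbb V_\mu[\mathsf g]/\rho^2$ stays below a constant smaller than one. They noted that this hypothesis may fail in high dimension. The conclusion may fail too. Chatterjee and Diaconis [3] showed that about $e^D$ samples are necessary and sufficient *provided that $\log\mathsf g$ concentrates under $\mu$*, and $e^D$ can be much smaller than $\rho$.

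For general targets and proposals no power of $\rho$ is necessary, since a set of negligible target probability can make $\rho$ arbitrarily large. It is remarked in [1] that the Bayesian update has more structure, because the posterior has lighter tails than the prior. Log-concavity of the likelihood makes this precise and leads to our question.

> *In a log-concave Bayesian update, is a dimension-free power of $\rho$ necessary, and which power?*

### Main Goals, Specific Contributions and Outline

We answer the question first for arbitrary data and then for typical data.

- Section 2 proves that $\log\rho\le(1+\kappa)D$ and $\mathbb V_\mu[\log \mathsf g]\le2\kappa D$ when the prior has condition number $\kappa$. Thus the concentration hypothesis of [3] holds automatically, and the optimal exponent is $1/(1+\kappa)$. For Gaussian priors ($\kappa=1$) the two inequalities follow from a convexity theorem of Chen [5]; see [6] for comparisons of Rényi divergences and [7] for the earlier deviation inequality. Those works use Gaussian tools, namely the Boué–Dupuis formula and Ehrhard's inequality. We instead compare two transport maps from the prior, building on the method of Cordero-Erausquin [8].

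- Section 3 treats linear inverse problems with any log-concave prior, including Laplace, total variation and uniform priors. For Gaussian priors, [1] computes data averages of $\rho$ and $\mathcal H$. González, Elvira and Míguez [4] show that $\mathbb E_y[\rho^{p/2}]$ governs the data-averaged $L^p$ error for $1\le p\le2$, and they bound $\mathbb E_y[\rho]$ in examples such as linear-Gaussian models and bounded observation maps. For log-concave priors this mean can be infinite. Theorem 3.1 bounds the lower moments on both sides by Gaussian determinants, and Corollary 3.7 extends the infinite dimensional equivalence of [1, 2] to all log-concave priors. The entropy comparisons of [15] lose a factor exponential in the data dimension, so they do not give these results.

- Section 4 applies both answers to particle filtering.

The lower bound in Theorem 3.1 uses the slicing theorem of Klartag and Lehec [12], whose connection with small ball estimates is known from [13, 14]. The upper bound does not use it. It draws on Mourtada's treatment of the integrated maximum likelihood as a Wills functional [18], and on Paouris' idea of studying a log-concave measure through volumes of projections [19].

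## 2 Importance Sampling with Log-concave Likelihoods

Subsection 2.1 relates $N_\varepsilon$ to the law of the weights. Subsection 2.2 controls this law, and Subsection 2.3 identifies the optimal exponent.

### 2.1 Sample Size and the Law of the Weights

The next lemma collects arguments from [1, 2, 3]. It needs no convexity.

**Lemma 2.1.** *Let $m>0$.*

1. *If $\mu(\mathsf g\le m)\le1/4$, then $\mathcal E_N>1$ for all $N\le m/2$.*
2. *If $\mu(\mathsf g>m)\le\varepsilon/16$, then $\mathcal E_N\le\varepsilon$ for all $N\ge64m/\varepsilon^2$.*
3. *It holds that $1/(32\mathcal H^2)\le N_\varepsilon\le5\rho/\varepsilon$.*

*Proof.* For the first claim, take $\varphi=2\cdot\mathbf 1\{\mathsf g>m\}-1$, so that $\mu(\varphi)\ge1/2$. Since $\pi(\mathsf g>m)\le1/m$, we have $\mu^N(\varphi)=-1$ with probability at least $1/2$. Hence $\mathcal E_N\ge9/8$.

For the second, let $\pi^N$ be the empirical measure of the samples. Then

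$$|\mu^N(\varphi)-\mu(\varphi)|\le|\pi^N(\mathsf g\varphi)-\pi(\mathsf g\varphi)|+|\pi^N(\mathsf g)-1|.$$

Splitting according to whether $\mathsf g\le m$ shows that each term has mean at most $\sqrt{m/N}+2\mu(\mathsf g>m)$. The error is at most $2$, so $\mathcal E_N\le4\sqrt{m/N}+8\mu(\mathsf g>m)$.

For the third, note that $\mu(\mathsf g\le m)\le\sqrt m\,\mathcal H$ and apply the first claim with $m=1/(16\mathcal H^2)$. The upper bound follows from $\mathcal E_N\le4\rho/N$. ∎

### 2.2 $\chi^2$-divergence and Relative Entropy

We say that $\pi\propto e^{-V}$ is *$\kappa$-conditioned* if $V\in C^2$ and $\Sigma_0^{-1}\preceq\nabla^2V\preceq\kappa\Sigma_0^{-1}$ for some $\Sigma_0\succ0$. Every nondegenerate Gaussian is $1$-conditioned.

**Theorem 2.2.** *Let $\pi$ be $\kappa$-conditioned, and let $g=e^{-\Phi}$ with $\Phi:\mathbb R^d\to\mathbb R$ convex. Then*

$$\log\mu\big(e^{t(\log\mathsf g-D)}\big)\le\kappa t^2D,\qquad t\ge0.\tag{2.1}$$

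*In particular, $D\le\log\rho\le(1+\kappa)D$ and $\mathbb V_\mu[\log\mathsf g]\le2\kappa D$.*

We use two facts about the Brenier map $S$ from a probability density $e^{-V_0}$ to another one $e^{-V_1}$. Recall that $S$ is the gradient of a convex function.

- If $\nabla^2V_0\preceq\beta_0 I$ and $\nabla^2V_1\succeq\beta_1 I$ with $\beta_0,\beta_1>0$, then $S$ is $\sqrt{\beta_0/\beta_1}$-Lipschitz (Caffarelli's theorem [9, 10]).
- The equation $e^{-V_0}=e^{-V_1(S)}\det\nabla S$ holds almost everywhere [11].

*Proof. Step 1: reductions.* After a linear change of variables, $\Sigma_0=I$. We may also assume that $\Phi$ is smooth with bounded Hessian. Indeed, mollified Moreau envelopes give convex functions $\Phi_n\to\Phi$ of this kind with a common affine minorant $\ell$. The bounds $e^{-\Phi_n}\le e^{-\ell}$ and $|\Phi_n|e^{-\Phi_n}\le1+e^{-2\ell}$ then allow passage to the limit in (2.1).

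Put $W=V+\Phi$ and $\nu\propto g^{1+t}\pi$. Since $\log\mathsf g-D=\mu(\Phi)-\Phi$, the left side of (2.1) equals

$$t\big(\mu(\Phi)-\nu(\Phi)\big)-d_{\rm KL}(\nu\|\mu).\tag{2.2}$$

Let $S$ and $T$ be the Brenier maps from $\pi$ to $\mu$ and to $\nu$. Caffarelli's theorem, applied in both directions, shows that they are bi-Lipschitz. It also shows that $B=\nabla S$ and $F=\nabla T$ satisfy $0\prec B,F\preceq\sqrt\kappa I$ almost everywhere. All integrands below therefore grow at most quadratically.

For a Lipschitz vector field $w$, integration by parts gives

$$\pi(\nabla V\cdot w)=\pi(\operatorname{tr}\nabla w),\qquad \pi\big(\nabla W(S)\cdot w\big)=\pi\big(\operatorname{tr}(\nabla w\,B^{-1})\big).\tag{2.3}$$

The second identity is integration by parts under $\mu$ for the field $w\circ S^{-1}$. Define

$$v=T-S,\qquad q=\nabla V(S)-\nabla V,\qquad Z=B^{-1/2}FB^{-1/2},\qquad\psi(b)=b-1-\log b.$$

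*Step 2: two entropies.* The change of variables equation gives $D=\pi(V(S)-V-\log\det B)$. Since $V$ is convex with $\kappa$-Lipschitz gradient,

$$V(S)-V\ge\nabla V\cdot(S-\mathrm{id})+\frac{|q|^2}{2\kappa}.$$

By (2.3),

$$D\ge\pi\Big(\frac{|q|^2}{2\kappa}+\operatorname{tr}\psi(B)\Big).\tag{2.4}$$

Likewise, $d_{\rm KL}(\nu\|\mu)=\pi(W(T)-W(S)-\log\det Z)$ and $W(T)-W(S)\ge\nabla W(S)\cdot v+|v|^2/2$. By (2.3),

$$d_{\rm KL}(\nu\|\mu)\ge\pi\Big(\frac{|v|^2}{2}+\operatorname{tr}\psi(Z)\Big).\tag{2.5}$$

*Step 3: the linear term.* Write $-\nabla\Phi(S)=q+\nabla V-\nabla W(S)$. Convexity of $\Phi$ and (2.3) give

$$\begin{aligned}\mu(\Phi)-\nu(\Phi)&\le-\pi\big(\nabla\Phi(S)\cdot v\big)\\&=\pi\big(q\cdot v+\operatorname{tr}[(F-B)(I-B^{-1})]\big)\\&=\pi\big(q\cdot v+\operatorname{tr}[(Z-I)(B-I)]\big).\end{aligned}\tag{2.6}$$

*Step 4: a pointwise inequality.* We have $t\,q\cdot v-|v|^2/2\le t^2|q|^2/2$. By (2.2) and (2.4)–(2.6), it remains to prove that

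$$t\operatorname{tr}[(Z-I)(B-I)]\le\operatorname{tr}\psi(Z)+\kappa t^2\operatorname{tr}\psi(B).$$

Work in an orthonormal eigenbasis of $B$, with eigenvalues $b_i$, and put $z_i=Z_{ii}>0$. Then $z_ib_i=F_{ii}\le\sqrt\kappa\le\kappa$. Hadamard's determinant inequality gives $\operatorname{tr}\psi(Z)\ge\sum_i\psi(z_i)$. So it suffices to show that

$$t(z-1)(b-1)\le\psi(z)+\kappa t^2\psi(b)\qquad\text{whenever } z,b>0,\ zb\le\kappa.$$

We may assume that $(z-1)(b-1)>0$, and then $\max(1,z)\max(1,b)\le\kappa$. Also $\psi(b)=\int_1^b\frac{r-1}{r}\,dr\ge\frac{(b-1)^2}{2\max(1,b)}$. Hence

$$\psi(z)+\kappa t^2\psi(b)\ge2t\sqrt{\kappa\,\psi(z)\psi(b)}\ge t(z-1)(b-1).$$

This proves (2.1). Since $\rho=\mu(\mathsf g)$, the bounds on $\log\rho$ follow from Jensen's inequality and the case $t=1$. For the variance, put $X=\log\mathsf g-D$ and apply Fatou's lemma to $(e^{tX}-1-tX)/t^2$ as $t\downarrow0$. ∎

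### 2.3 The Optimal Exponent

**Theorem 2.3.** *Under the assumptions of Theorem 2.2,*

$$\tfrac12\exp\big(D-\sqrt{8\kappa D}\big)\le N_\varepsilon\le\frac{65}{\varepsilon^2}\exp\Big(D+\sqrt{4\kappa D\log(16/\varepsilon)}\Big).\tag{2.7}$$

*Along any sequence of such problems, in arbitrary dimensions, with $\kappa$ and $\varepsilon$ fixed and $\rho\to\infty$,*

$$\liminf\frac{\log N_\varepsilon}{\log\rho}\ge\frac1{1+\kappa}.$$

*For every $\kappa\ge1$ there is a sequence for which the ratio converges to $1/(1+\kappa)$.*

*Proof.* Assume $D>0$, the other case being trivial. By Theorem 2.2, for $r>0$,

$$\mu(\log\mathsf g\le D-r)\le\frac{2\kappa D}{r^2},\qquad\mu(\log\mathsf g>D+r)\le e^{-r^2/(4\kappa D)}.$$

Lemma 2.1 now gives (2.7). If $\rho\to\infty$, then $D\ge\log\rho/(1+\kappa)\to\infty$, and (2.7) gives $\log N_\varepsilon/D\to1$. This proves the second claim.

For the last claim, fix $W\in C^2(\mathbb R)$ with $1\le W''\le\kappa$, such that $W''=\kappa$ on $(-\infty,0]$ and $W''=1$ on $[1,\infty)$. Take $\pi_a\propto e^{-W(u)-au}$ and $g_a(u)=e^{au}$. The posterior $\mu\propto e^{-W}$ does not depend on $a$. With $\ell(a)=\log\mu(e^{au})$ we have $\mathsf g_a=e^{au+\ell(-a)}$, so

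$$D=a\,\mu(u)+\ell(-a),\qquad\log\rho=\ell(a)+\ell(-a).$$

The function $W$ is quadratic on each of the two half-lines. Hence $\ell(a)=a^2/2+O(a)$ and $\ell(-a)=a^2/(2\kappa)+O(a)$ as $a\to\infty$. Therefore $\log\rho/D\to1+\kappa$. ∎

Up to normalization, $g_a$ is the limit as $\gamma\to\infty$ of the likelihood of the observation $y=a\gamma^2$ in the model $y=u+\mathcal N(0,\gamma^2)$. By dominated convergence, the exponent is optimal even among linear-Gaussian likelihoods. In particular, no positive exponent works for all log-concave priors and all data. These extremal data are very atypical, however.

## 3 Importance Sampling for Inverse Problems

We now allow any log-concave prior and draw the data from the model. Subsection 3.1 proves the determinant bounds, Subsection 3.2 deduces the required sample size, and Subsection 3.3 treats infinite dimension.

### 3.1 Inverse Problem Setting and Determinant Bounds

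Consider the problem

$$y=Au+\eta,\qquad\eta\sim\mathcal N(0,\Gamma),\qquad u\sim\pi,$$

where $\Gamma\succ0$, the noise is independent of $u$, and $\pi$ is log-concave with covariance $\Sigma$. We write $\mathbb E_y$ for the average over $y$, and set

$$\Lambda=\Gamma^{-1/2}A\Sigma A'\Gamma^{-1/2},\qquad\Delta(t)=\det(I+t\Lambda)^{1/2}.$$

Changing $t$ amounts to rescaling the noise. For Gaussian priors, the formulas in [1, Lemma 3.4] give $1/\mathbb E_y[\mathcal H^2]=\Delta(1/2)$ and $(\mathbb E_y\sqrt\rho)^2=\Delta(2)$.

**Theorem 3.1.** *There is a universal constant $c\in(0,1)$ such that, for every log-concave prior and every $s\in[1/2,1)$,*

$$\Delta(c)\le\frac1{\mathbb E_y[\mathcal H^2]}\le\big(\mathbb E_y[\rho^s]\big)^{1/s}\le\Delta\Big(\frac{800}{(1-s)^2}\Big).$$

The first inequality uses the slicing theorem [12] in its functional form (see [13, Lemma 2]). It states that there is a universal $L\ge1$ such that every log-concave density $f$ on $\mathbb R^j$ with covariance $K$ satisfies

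$$\sup f\le L^j(\det K)^{-1/2}.\tag{3.1}$$

The last inequality uses two lemmas, proved in Appendix A. Let $\mathsf n$ denote the standard Gaussian density in the relevant dimension. For a random vector $x$, put

$$\mathcal S_\alpha(x)=\int\big(\mathbb E\,\mathsf n(y-x)^\alpha\big)^{1/\alpha}dy.$$

This is the integral that defines Sibson's $\alpha$-mutual information; see [20].

**Lemma 3.2.** *If $f$ is a log-concave density on $\mathbb R^j$ with covariance $K$, and $r\ge3$, then*

$$\Big(\int f^{1/r}\Big)^{r/(r-1)}\le(3r)^j(2\pi)^{j/2}(\det K)^{1/2}.$$

**Lemma 3.3.** *If $x$ is log-concave with covariance $K\succ0$, and $\alpha\ge2$, then*

$$\mathcal S_\alpha(x)\le\det\big(I+9(\alpha+1)^2K\big)^{1/2}.$$

Lemma 3.3 is what removes the dependence on dimension: a weakly observed direction contributes only in proportion to its variance.

*Proof of Theorem 3.1.* The likelihood depends on $u$ only through $x=\Gamma^{-1/2}Au$, which is log-concave with covariance $\Lambda$. Whiten and rotate the data, and discard the coordinates in which $x$ is constant. We may then assume that $y=x+\eta$ in $\mathbb R^k$, that $g=\mathsf n(y-x)$, and that $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)\succ0$. The density of $y$ is $\pi(g)$.

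*First inequality.* Let $\tilde x$ be an independent copy of $x$, and let $z=(x-\tilde x)/2$. Its law $\omega$ is log-concave with covariance $\Lambda/2$, and

$$\mathbb E_y[\mathcal H^2]=\mathbb E\int\sqrt{\mathsf n(y-x)\,\mathsf n(y-\tilde x)}\,dy=\mathbb E\,e^{-|z|^2/2}.$$

Let $\nu\propto e^{-|z|^2/2}\omega$ and $m_i=\nu(z_i^2)$. Then

$$-\log\mathbb E_y[\mathcal H^2]=d_{\rm KL}(\nu\|\omega)+\tfrac12\sum_im_i.$$

Put $c=1/(4\pi eL^2)$, and pass to the marginals on the coordinates $J=\{i:m_i<c\lambda_i\}$. The marginal of $\nu$ has entropy at most $\frac12\sum_{i\in J}\log(2\pi em_i)$. By (3.1), the marginal of $\omega$ has density at most $\prod_{i\in J}L(\lambda_i/2)^{-1/2}$. The data processing inequality therefore gives

$$d_{\rm KL}(\nu\|\omega)\ge\tfrac12\sum_{i\in J}\log(c\lambda_i/m_i).$$

For $a,m>0$ we have $m+\log_+(a/m)\ge\log(1+a)$. This is clear if $m\ge a$, and otherwise $e^ma/m\ge a/m+a\ge1+a$. Summing with $a=c\lambda_i$ and $m=m_i$ gives $-\log\mathbb E_y[\mathcal H^2]\ge\log\Delta(c)$.

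*Second inequality.* By Jensen's inequality, $\mathcal H=\mu(\mathsf g^{-1/2})\ge\rho^{-1/2}$. A second application gives $\mathbb E_y[\rho^s]\ge\mathbb E_y[\mathcal H^{-2s}]\ge(\mathbb E_y[\mathcal H^2])^{-s}$.

*Third inequality.* Let $\alpha=1/(1-s)\ge2$. Since $\rho=\mu(\mathsf g)\le\mu(\mathsf g^{\alpha-1})^{1/(\alpha-1)}$, we have $\rho^s\le\pi(\mathsf g^\alpha)^{1/\alpha}$. Thus $\mathbb E_y[\rho^s]\le\mathcal S_\alpha(x)$.

Write $x=(x_1,x_2)$, where $x_1\in\mathbb R^j$ collects the coordinates with $\lambda_i>1/(20\alpha)$. An empty block contributes a factor one below. Let $w=x_1+\mathcal N(0,I/\alpha)$, with independent noise, and let $f$ be its density, which is log-concave. Then

$$\mathbb E\,\mathsf n(y-x)^\alpha=(2\pi)^{-j(\alpha-1)/2}\alpha^{-j/2}f(y_1)\,h(y),\qquad h(y)=\mathbb E\big[\mathsf n(y_2-x_2)^\alpha\,\big|\,w=y_1\big].$$

With $r=2\alpha-1\ge3$, Hölder's inequality gives

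$$\int(fh)^{1/\alpha}dy_1\le\Big(\int fh^2\,dy_1\Big)^{1/(2\alpha)}\Big(\int f^{1/r}\Big)^{r/(2\alpha)}.$$

Here $\int fh^2dy_1\le\mathbb E\,\mathsf n(y_2-x_2)^{2\alpha}$ by conditional Jensen, and $r/(2\alpha)=s\,r/(r-1)$. Integrating over $y_2$ and dropping the power of $\alpha$, which is at most one, yields

$$\mathcal S_\alpha(x)\le\Big[(2\pi)^{-j/2}\Big(\int f^{1/r}\Big)^{r/(r-1)}\Big]^s\,\mathcal S_{2\alpha}(x_2).$$

By Lemmas 3.2 and 3.3, and since $9(2\alpha+1)^2\le57\alpha^2$,

$$\mathcal S_\alpha(x)^{2/s}\le\prod_{\lambda_i>1/(20\alpha)}36\alpha^2\Big(\lambda_i+\frac1\alpha\Big)\prod_{\lambda_i\le1/(20\alpha)}\big(1+57\alpha^2\lambda_i\big)^{1/s}.$$

Each factor in the first product is at most $756\alpha^2\lambda_i$. In the second, put $b=57\alpha^2\lambda_i\le3\alpha$. Bernoulli's inequality gives $1+b\le7^{\alpha-1}$. Since $1/s=1+1/(\alpha-1)\le2$, the mean value theorem gives

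$$(1+b)^{1/s}\le1+2b(1+b)^{1/(\alpha-1)}\le1+14b.$$

Every factor is thus at most $1+800\alpha^2\lambda_i$. ∎

**Remark 3.4.** The first inequality is equivalent to the slicing theorem. Let $f$ be the prior density, and take $A=I$ and $\Gamma=\gamma^2I$. As $\gamma\to0$ we have $\mathbb E_y[\mathcal H^2]\sim(8\pi\gamma^2)^{d/2}\int f^2$, so the inequality gives $\int f^2\le(8\pi c)^{-d/2}(\det\Sigma)^{-1/2}$. Log-concavity gives $\sup f\le2^d\int f^2$, and (3.1) follows.

**Example 3.5.** The restriction $s<1$ and the order $(1-s)^{-2}$ are both sharp. Let $u\sim\mathrm{Exp}(1)$ and $y=u+\mathcal N(0,1)$. For $y\ge1$, completing the square shows that $\pi(g)$ and $\pi(g^2)$ both lie between positive constant multiples of $e^{-y}$. So $\rho$ is of order $e^y$. It follows that $\mathbb E_y[\rho^s]\ge c'/(1-s)$ for some $c'>0$, and that $\mathbb E_y[\rho]=\infty$.

### 3.2 Required Sample Size for Typical Data

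**Corollary 3.6.** *Let $\theta=c/3200$ and $\delta\in(0,1/2)$. For every log-concave prior, with probability at least $1-2\delta$ over $y$,*

$$\frac{\delta}{32}\,\Delta(c)\le N_\varepsilon\le\frac{5\rho}{\varepsilon}\le\frac{5}{\varepsilon\delta^2}\,\Delta(3200)\qquad\text{and}\qquad N_\varepsilon\ge\frac{\delta^3}{32}\,\rho^\theta.$$

*Moreover, for $N\ge8$,*

$$\mathbb E_y[\mathcal E_N]\le\frac{4e}{N}\,\Delta\big(800\log^2N\big).$$

*Proof.* By Theorem 3.1 with $s=1/2$ and Markov's inequality, each of the bounds $\mathcal H^{-2}\ge\delta\Delta(c)$ and $\rho\le\Delta(3200)/\delta^2$ fails with probability at most $\delta$. Lemma 2.1 then gives the first chain. Bernoulli's inequality gives $\Delta(c)\ge\Delta(3200)^\theta\ge\delta^2\rho^\theta$ on the same event. For the last claim, use $\mathcal E_N\le4\min(1,\rho/N)\le4(\rho/N)^s$ with $s=1-1/\log N$. ∎

The Gaussian scalings therefore hold, in probability over the data, for all log-concave priors. Let $k=\operatorname{rank}\Lambda$.

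- With noise covariance $\gamma^2\Gamma$, the required sample size is of order $\gamma^{-k}$ as $\gamma\to0$.
- With the prior dilated by $\sigma$, it is of order $\sigma^k$ as $\sigma\to\infty$.
- If the eigenvalues of $\Lambda$ stay bounded and the intrinsic dimension $\tau=\operatorname{tr}\Lambda$ diverges, then $\log N_\varepsilon$ and $\log\rho$ are both of order $\tau$.

We have not optimized the constants, and we do not know the best value of $\theta$.

### 3.3 Infinite Dimensional Singularity

Let $\pi$ be the law of a sequence $(x_i)_{i\ge1}$ with log-concave finite dimensional marginals. The coordinates need not be independent. We observe $y_i=x_i+\eta_i$ with independent standard Gaussian noise. Let $\mu$ be the conditional law of $x$ given $y$, and set $\rho=\infty$ if $\mu\not\ll\pi$.

**Corollary 3.7.** *These three conditions are equivalent:*

1. *$\tau=\sum_i\mathbb V[x_i]<\infty$;*
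2. *$\rho<\infty$ for almost every $y$;*
3. *$\mu\ll\pi$ for almost every $y$.*

*If they fail, then $\mu$ and $\pi$ are mutually singular for almost every $y$.*

*Proof.* A subscript $k$ refers to the problem formed by the first $k$ coordinates.

Suppose that $\tau<\infty$. After centering, $x\in\ell^2$ almost surely. Let $\mathbb W$ be the law of $\eta$. By the Cameron–Martin theorem, $g_k=\exp\sum_{i\le k}(x_iy_i-x_i^2/2)$ converges $\pi\otimes\mathbb W$-almost surely to the density $g$ of $y$ given $x$ with respect to $\mathbb W$. Hence $\mu\propto g\,\pi$. Fatou's lemma, used twice, and Theorem 3.1 give

$$\mathbb E_y\sqrt\rho=\int\pi(g^2)^{1/2}d\mathbb W\le\liminf_k\mathbb E_y\sqrt{\rho_k}\le e^{800\tau}.$$

So the first condition implies the second, which implies the third.

Now suppose that $\tau=\infty$. Consider the Hellinger integral between the joint law of $(x,y)$ and the product of its marginals. Restricting to the first $k$ coordinates can only increase it. By Theorem 3.1, it is therefore at most

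$$\mathbb E_y[\mathcal H_k]\le\det(I+c\Lambda_k)^{-1/4}\le(1+c\tau_k)^{-1/4}\longrightarrow0.$$

The two measures are thus mutually singular. Taking sections of a separating set gives $\mu\perp\pi$ for almost every $y$. ∎

**Example 3.8.** Without log-concavity, neither of the first two conditions implies the other. If $x=\pm v$ with equal probabilities and $v\notin\ell^2$, then $\tau=\infty$ but $\rho\le2$.

In the other direction, take independent coordinates $x_i$, $i\ge2$, equal to $a_i=\sqrt{2\log i}$ with probability $p_i=i^{-2}$ and to zero otherwise. Then $\tau<\infty$, and $\rho$ is the product of the factors

$$\frac{1-p_i+p_i\ell_i^2}{(1-p_i+p_i\ell_i)^2}\ge1,\qquad\ell_i=e^{a_iy_i-a_i^2/2}.$$

If $y_i\in[a_i+1/a_i,\,a_i+2/a_i]$, then $\ell_i/i\in[e,e^2]$, and the factor exceeds $2$ for large $i$. These events are independent and have probability at least $c'/(i\sqrt{\log i})$. By the Borel–Cantelli lemma, $\rho=\infty$ almost surely.

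## 4 Importance Sampling for Data Assimilation

As in [1], we study one filtering step, with samples drawn exactly from the proposal. The dynamics are $v_{j+1}=Mv_j+\xi_j$, with independent $\xi_j\sim\mathcal N(0,Q)$ and $Q\succ0$.

### 4.1 Standard Proposal with Non-Gaussian Observations

Let $v_0\sim\mathcal N(0,P_0)$, and suppose that each observation $y_j$ has a positive likelihood that is log-concave in $v_j$. Logistic observations and Poisson counts with a log link are examples. The standard proposal for $v_j$ is the forecast $\pi_j$, the law of $v_j$ given $y_1,\dots,y_{j-1}$. In general it is not Gaussian. Put $P_{j+1}=MP_jM'+Q$.

**Proposition 4.1.** *For all $j\ge1$ and all data, $\pi_j$ is $\kappa_j$-conditioned with $\kappa_j=\|Q^{-1/2}P_jQ^{-1/2}\|$.*

*Proof.* Write $\pi_j=e^{-V_j}$. Its density relative to $\mathcal N(0,P_j)$ is proportional to the conditional expectation, given $v_j$, of the product of the earlier likelihoods under the Gaussian law of the path. Under that law, the path is a linear function of $v_j$ plus an independent Gaussian vector. The relative density is therefore log-concave by Prékopa's theorem, so $\nabla^2V_j\succeq P_j^{-1}$.

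Next, $\pi_j$ is a convolution with $\mathcal N(0,Q)$. Hence $e^{v'Q^{-1}v/2-V_j(v)}$ is the Laplace transform of a positive measure, and so is smooth and log-convex. Thus $\nabla^2V_j\preceq Q^{-1}\preceq\kappa_jP_j^{-1}$. ∎

For instance, let $Q=I$, $\|M\|\le m<1$ and $P_0\preceq I/(1-m^2)$. Then $\kappa_j\le1/(1-m^2)$. Theorem 2.3 applies with exponent $(1-m^2)/(2-m^2)$, uniformly in time, dimension and data.

### 4.2 Standard and Optimal Proposal with a Log-concave Initial Law

Let $v_0$ be log-concave with covariance $P$, and let $y=Hv_1+\mathcal N(0,r^2R)$, where $R\succ0$ and $H$ has full row rank $k$. The reductions in [1, Section 4.1] do not use the law of $v_0$. They identify the standard and optimal weights with those of inverse problems in which $(A,\Gamma,\Sigma)$ equals, respectively,

$$(H,\ r^2R,\ MPM'+Q)\qquad\text{and}\qquad(HM,\ HQH'+r^2R,\ P).$$

Both priors are log-concave, and Lemma 2.1 depends only on the law of the weights. So Corollary 3.6 applies to both proposals. For each $r>0$, with probability at least $1-2\delta$ each,

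$$N_\varepsilon^{\rm std}\ge\frac{\delta}{32}\det\big(cR^{-1}HQH'\big)^{1/2}r^{-k},\qquad N_\varepsilon^{\rm opt}\le\frac5{\varepsilon\delta^2}\det\big(I+3200\,(HQH')^{-1}HMPM'H'\big)^{1/2}.$$

The small noise separation in [1, Proposition 4.2] thus holds non-asymptotically and uniformly over log-concave initial laws with a given covariance.

## Appendix A: Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* The argument is standard; compare [15]. For any $x_0$, log-concavity gives

$$f(x)^{1/r}f(x_0)^{1-1/r}\le f\big(x/r+(1-1/r)x_0\big).$$

Integrating in $x$ yields $(\int f^{1/r})^{r/(r-1)}\le r^{jr/(r-1)}/\sup f$. The entropy of $f$ is at least $-\log\sup f$, and at most that of a Gaussian with covariance $K$. Hence $1/\sup f\le(2\pi e)^{j/2}(\det K)^{1/2}$. Finally, $r^{1/(r-1)}\sqrt e\le\sqrt{3e}<3$ for $r\ge3$. ∎

For Lemma 3.3 we use two classical formulas. Let $C\subset\mathbb R^k$ be nonempty, compact and convex, with intrinsic volumes $V_j(C)$. Let $G_j$ be a $j\times k$ matrix with independent standard Gaussian entries, and let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. The formulas of Hadwiger [16] and Tsirelson [17] give, in turn,

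$$\int\sup_{a\in C}\mathsf n(y-a)\,dy=\sum_{j=0}^k\frac{V_j(C)}{(2\pi)^{j/2}}=1+\sum_{j=1}^k\frac{\mathbb E\operatorname{vol}_j(G_jC)}{j!\,\omega_j}.\tag{A.1}$$

*Proof of Lemma 3.3. Step 1: reduction to convex sets.* Let $x\in\mathbb R^k$ have law $\pi$, and let

$$J(a)=\sup_\xi\big\{\xi\cdot a-\log\mathbb Ee^{\xi\cdot x}\big\}\ge0$$

be its Cramér transform. Fix $y$, and let $\nu\propto\mathsf n(y-\cdot)^\alpha\pi$ have mean $\bar a$. The variational formula for relative entropy gives $d_{\rm KL}(\nu\|\pi)\ge J(\bar a)$. Since $\log\mathsf n$ is concave,

$$\log\mathbb E\,\mathsf n(y-x)^\alpha=\alpha\,\nu\big(\log\mathsf n(y-\cdot)\big)-d_{\rm KL}(\nu\|\pi)\le\alpha\log\mathsf n(y-\bar a)-J(\bar a).$$

For $t\in(0,1)$, the set $C_t=\{e^{-J/\alpha}\ge t\}$ is closed and convex, and it contains $\mathbb Ex$. It is bounded because the Laplace transform of $x$ is finite near the origin. We obtain

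$$\big(\mathbb E\,\mathsf n(y-x)^\alpha\big)^{1/\alpha}\le\sup_a e^{-J(a)/\alpha}\,\mathsf n(y-a)\le\int_0^1\sup_{a\in C_t}\mathsf n(y-a)\,dt.\tag{A.2}$$

*Step 2: projections.* Let $G$ be a $j\times k$ matrix of rank $j$. Let $f$ be the upper semicontinuous log-concave density of $Gx$, and put $r=\alpha+1$. If $\ell$ is an affine minorant of the closed convex function $-\frac\alpha r\log f$, then

$$J(a)\ge\ell(Ga)-\log\mathbb Ee^{\ell(Gx)}\ge\ell(Ga)-\log\int f^{1/r}.$$

Taking the supremum over $\ell$ gives

$$e^{-J(a)/\alpha}\le f(Ga)^{1/r}\Big(\int f^{1/r}\Big)^{1/\alpha}.$$

So $GC_t$ lies in the set where $f^{1/r}(\int f^{1/r})^{1/\alpha}\ge t$. By the layer cake formula and Lemma 3.2,

$$\int_0^1\operatorname{vol}_j(GC_t)\,dt\le\Big(\int f^{1/r}\Big)^{r/(r-1)}\le(3r)^j(2\pi)^{j/2}\det(GKG')^{1/2}.\tag{A.3}$$

*Step 3: summation.* Let $e_j(K)$ be the $j$th elementary symmetric polynomial of the eigenvalues of $K$. The Cauchy–Binet formula gives $\mathbb E\det(G_jKG_j')=j!\,e_j(K)$. Euler's beta integral gives

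$$\frac{(2\pi)^j}{j!\,\omega_j^2}=(j+1)\int_0^1\big(4t(1-t)\big)^{j/2}dt\le j+1.$$

Combining (A.1)–(A.3) with Jensen's inequality, and then using Cauchy–Schwarz, we find

$$\mathcal S_\alpha(x)\le\sum_{j=0}^k(3r)^j\sqrt{(j+1)\,e_j(K)}\le(k+1)\det(I+9r^2K)^{1/2}.$$

*Step 4: removing the factor $k+1$.* Apply the last bound to the log-concave vector formed by $n$ independent copies of $x$. Both $\mathcal S_\alpha$ and the determinant are multiplicative, so

$$\mathcal S_\alpha(x)^n\le(nk+1)\det(I+9r^2K)^{n/2}.$$

Take $n$th roots and let $n\to\infty$. ∎
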